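# Completeness of the method of evolving junctions by convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the completeness theorem of Zhai, Hou, Zhang and Zhou for path planning in piece-wise constant flow fields. Once the cell sequence is fixed, the cost is convex in the junction positions, so the noiseless phase of their algorithm already finds a global minimizer. The algorithm therefore solves the junction problem on its decision tree with probability one, for every choice of the diffusion parameters. The proof uses no Hamilton–Jacobi equation and no theory of diffusions. We also show by examples that two auxiliary claims of the original paper are false, and we prove corrected versions.

**Keywords:** optimal path planning, method of evolving junctions, convexity.

## 1 Introduction

An underwater vehicle often moves little faster than the water around it, so its travel time and energy use depend strongly on its path. A common model divides the ocean into convex cells, each with a constant current. A path is then described by the cells it visits and by its *junctions*, the points where it meets their boundaries.

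This model has a long history. Mitchell and Papadimitriou (1991) studied shortest paths through weighted regions. Reif and Sun (2004) treated constant flows and observed that optimal paths can have exponentially many segments. Cheng et al (2008) gave each cell a convex distance function, and Soulignac (2011) let the junctions slide during a wavefront expansion.

Zhai et al (2019), abbreviated ZHZZ below, search the cell sequences by branch and bound. They optimize the junctions by intermittent diffusion, which alternates noisy and noiseless gradient descent. Their main result, Theorem 4.1, states that for suitable parameters the output lies in a given neighborhood of the global minimizers with probability at least $1-\epsilon$. Their proof, the only one we know, verifies a Hamilton–Jacobi–Bellman equation for each cost, studies the differentiability of the resulting formulas, and invokes the convergence theorem of Chow et al (2013).

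In this paper, we replace these three steps by convexity. The contributions are as follows.

1. *A short proof of completeness.* We prove the theorem with probability one, in every dimension, for all diffusion parameters and for convex running costs. Nonlinear parameterizations of the boundaries and coinciding junctions are allowed.
2. *The scope of the theorem.* The global minimizers are those of the junction problem on the decision tree. ZHZZ also assert that an optimal trajectory never meets a boundary twice, so that the tree loses nothing. This is false, and so is the stronger reading of the theorem that depends on it. Their constant-velocity theorem likewise fails for nonlinear dynamics. We give counterexamples and corrections.

The tools are known, and our contribution is to apply them to this theorem. Averaging a control is a classical use of Jensen's inequality; see Della Rossa et al (2025) for a recent treatment of constant currents. Convexity along a fixed sequence is familiar from weighted regions and is explicit in Marcucci et al (2024). Lemma 4.2 is a derivative-free form of an inequality for "hidden convex" functions (Fatkhullin et al 2024, Proposition 2). The slope and its use for descent methods follow Ambrosio et al (2008). We prove what we need of these results.

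Section 2 states the problem, Section 3 describes its reduction and the algorithm, and Section 4 gives the completeness theorem. Section 5 contains the counterexamples. The proofs are in the Appendix.

## 2 Problem Statement

Let $\Omega\subset\mathbb R^d$ be a union of finitely many closed convex cells $R_\alpha$ with disjoint interiors and compact common boundaries. The flow in $R_\alpha$ is a constant vector $u_\alpha$. The control takes values in $B=\{v:\|v\|\le V\}$, and as in ZHZZ we assume

$$\max_\alpha\|u_\alpha\|<V. \tag{1}$$

The running cost $L:B\to[0,\infty)$ is continuous and convex, with $L(-u_\alpha)>0$ for every $\alpha$. This includes travel time, $L=1$, and energy, $L=\|v\|^2+C$ with $C\ge0$ and $C+\|u_\alpha\|^2>0$.

A *trajectory* is an absolutely continuous curve $x:[0,T]\to\Omega$ from $x_0$ to $x_f$, with a measurable control $v(t)\in B$ and a measurable label $\alpha(t)$, such that

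$$x(t)\in R_{\alpha(t)},\qquad \dot x(t)=u_{\alpha(t)}+v(t)\quad\text{a.e.}$$

Thus on a common boundary the vehicle may use either flow. The control problem is to minimize, over all trajectories and all $T$, the cost

$$\int_0^T L(v(t))\,dt. \tag{2}$$

## 3 Our Method

We begin with a single constant flow.

**Theorem 3.1.** *Let $u$ be a constant vector and $f$ an invertible affine map. Suppose $v:[0,T]\to B$ steers $\dot x=f(u+v)$ between two points. Then the constant control $\bar v=\frac1T\int_0^Tv\,dt$ does so in the same time and at no greater cost. If $L$ is strictly convex or $L=1$, every optimal control is constant almost everywhere.*

Completeness uses only the first assertion, with $f$ the identity.

### 3.1 Cost of crossing a cell

By Theorem 3.1, the least cost of a displacement $a\in\mathbb R^d$ in the flow $u_\alpha$ is

$$g_\alpha(a)=\inf\{tL(v):\ t\ge0,\ v\in B,\ t(u_\alpha+v)=a\}. \tag{3}$$

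**Proposition 3.1.** *The function $g_\alpha$ is positively homogeneous, convex and continuous, and $0\le g_\alpha(a)\le M\|a\|$ for a constant $M$. The infimum in (3) is attained.*

### 3.2 Travel time and energy

We check that (3) is the cost used by ZHZZ and that their pruning bounds are valid. Drop the index $\alpha$ and let $a\ne0$. The constraint $\|a/t-u\|\le V$ means $t\ge\tau$, where $\tau$ is the positive root of

$$(V^2-\|u\|^2)t^2+2(a\cdot u)t-\|a\|^2=0.$$

For travel time, $g(a)=\tau$. For energy,

$$tL(a/t-u)=\|a\|^2/t+(\|u\|^2+C)t-2a\cdot u, \tag{4}$$

and the minimum over $t\ge\tau$ occurs at $t=\max\{\tau,\|a\|/\sqrt{\|u\|^2+C}\}$. These are their functions $g^t$ and $g^e$.

If $d_{\min}\le\|a\|\le d_{\max}$, their bounds are

$$g^t(a)\ge\frac{d_{\min}}{V+\|u\|},\qquad g^e(a)\ge\max\Big\{0,\ 2d_{\min}\sqrt{\|u\|^2+C}-2d_{\max}\|u\|\Big\}. \tag{5}$$

The first follows from $\|a\|\le t(V+\|u\|)$. The second follows from (4) and the arithmetic–geometric mean inequality. For other costs, any valid lower bound may be used.

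### 3.3 The decision tree

A *route* $\mathcal C$ with $n$ legs consists of cell indices $c_1,\dots,c_n$ and nonempty compact convex sets

$$F_0=\{x_0\},\ F_1,\dots,F_{n-1},\ F_n=\{x_f\},\qquad F_{i-1}\cup F_i\subset R_{c_i}.$$

In the tree of ZHZZ, the sets $F_1,\dots,F_{n-1}$ are distinct common boundaries. Each is convex, being the intersection of two convex cells. We allow any finite nonempty family $\mathcal T$ of routes, arranged as a tree by their initial parts.

The junctions range over $X_{\mathcal C}=F_1\times\dots\times F_{n-1}$. With $x_n=x_f$, their cost is

$$G_{\mathcal C}(x_1,\dots,x_{n-1})=\sum_{i=1}^n g_{c_i}(x_i-x_{i-1}). \tag{6}$$

By Proposition 3.1, **$G_{\mathcal C}$ is a continuous convex function on the compact convex set $X_{\mathcal C}$.**

ZHZZ parameterize each boundary by a piece-wise diffeomorphism from a ball. The inverse of such a map is continuous and piece-wise $C^1$ on a compact convex set, hence Lipschitz. We use only that the resulting parameterization $\phi_{\mathcal C}:\Lambda_{\mathcal C}\to X_{\mathcal C}$ is a homeomorphism from a compact Euclidean set and has a Lipschitz inverse. Put

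$$J_{\mathcal C}=G_{\mathcal C}\circ\phi_{\mathcal C},\qquad m_{\mathcal C}=\min J_{\mathcal C},\qquad K=\max_{\mathcal C\in\mathcal T}\operatorname{Lip}(\phi_{\mathcal C}^{-1})\operatorname{diam}X_{\mathcal C}.$$

Together the $J_{\mathcal C}$ form a continuous function $J$ on the disjoint union $\Lambda$ of the $\Lambda_{\mathcal C}$. Let $J^*$ be its minimum and $Q$ its set of global minimizers.

**The algorithm of ZHZZ.** Traverse $\mathcal T$ depth first, keeping the best point found so far.

1. Abandon a branch if the sum of the lower bounds for its legs exceeds the best cost so far.
2. At each complete route reached, perform $N\ge1$ rounds. Round $i$ is a noisy phase of duration $T_i$ and intensity $\sigma_i$, followed by a noiseless descent. Compare the end point of each round with the best point so far.
3. Return the best point, $\lambda^{opt}$.

Step 1 follows their text. Their pseudocode adds each bound a second time in the recursive call, which we read as a misprint. Of the noisy phase we require only that it end in $\Lambda_{\mathcal C}$.

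### 3.4 The descent

The function $J$ need not be differentiable where consecutive junctions coincide. We therefore use its *slope*

$$s(\lambda)=\limsup_{\mu\to\lambda,\ \mu\in\Lambda_{\mathcal C}}\frac{\max\{J(\lambda)-J(\mu),0\}}{\|\lambda-\mu\|},$$

with $s=0$ at isolated points. Wherever the gradient exists, $s\le\|\nabla J\|$, with equality in the interior. The descent may take any of the following forms, where $h>0$.

- **(a)** *Gradient flow*, which the proof in ZHZZ analyzes. We admit any curve $\lambda(\theta)\in\Lambda_{\mathcal C}$, $\theta\ge0$, along which $J$ is locally absolutely continuous and $dJ/d\theta\le-s^2$ a.e. This includes solutions of $\dot\lambda=-\nabla J$.
- **(b)** *Forward Euler*, $\lambda^{k+1}=\lambda^k-h\nabla J(\lambda^k)$, which their pseudocode uses. Here the iterates are understood to be defined in $\Lambda_{\mathcal C}$ and to converge, as their loop requires in order to return a point.
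- **(c)** *Backward Euler*, in which $\lambda^{k+1}$ minimizes $J(\mu)+\|\mu-\lambda^k\|^2/(2h)$ over $\mu\in\Lambda_{\mathcal C}$.

We add (c) because it needs no proviso: by compactness it is defined for every starting point and every $h$.

A descent run to convergence returns a limit point, and we call this *tolerance* $\eta=0$. With tolerance $\eta>0$, it stops at a point where $s\le\eta$.

## 4 Completeness

**Theorem 4.1.** *Assume (1). For every $N\ge1$, all $T_i$ and $\sigma_i$, and every realization of the noise,*

$$J(\lambda^{opt})\le J^*+K\eta.$$

*In particular, if the descents are run to convergence, then $\lambda^{opt}\in Q$, so $\mathbb P(\lambda^{opt}\in U)=1$ for every neighborhood $U$ of $Q$. For a given $U$, this probability is also $1$ for all sufficiently small $\eta>0$.*

Theorem 4.1 of ZHZZ asks for $T_0,N_0,\sigma_0$ such that $\mathbb P(\lambda^{opt}\in U)\ge1-\epsilon$ whenever $T_i>T_0$, $\sigma_i<\sigma_0$ and $N>N_0$. By the theorem above, any positive values will do.

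The idea is that a convex function decreases at a definite rate along the segment to its minimizer. A parameterization with Lipschitz inverse reduces this rate by at most a constant factor.

**Lemma 4.2.** *For every $\lambda\in\Lambda_{\mathcal C}$, we have $J(\lambda)-m_{\mathcal C}\le K s(\lambda)$.*

**Lemma 4.3.** *Along each of the descents (a)–(c), $\liminf s=0$ and $J\to m_{\mathcal C}$.*

### 4.1 Relation to the control problem

A trajectory *follows* $\mathcal C$ if there are times $0=t_0\le\dots\le t_n=T$ with $x(t_i)\in F_i$ and label $c_i$ on $(t_{i-1},t_i)$. By Theorem 3.1, its cost is at least (6) evaluated at the points $x(t_i)$. Conversely, every value of (6) is the cost of such a trajectory, because (3) is attained and the cells are convex.

Hence $J^*$ is the least cost of a trajectory that follows a route of $\mathcal T$. For $\eta=0$, the output therefore solves (2) if and only if some optimal trajectory follows a route of $\mathcal T$. An earlier version of ZHZZ assumed a condition of this kind (Assumption 2.1 there). Section 5.1 shows that it cannot be dropped. Allowing repeated boundaries gives a statement that does not need it.

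**Proposition 4.1.** *Suppose $\Omega$ is bounded and a trajectory exists. Let $\mathcal T_n$ consist of all routes with at most $n$ legs and $F_i=R_{c_i}\cap R_{c_{i+1}}$ at each junction, parameterized by the identity. As $n\to\infty$, the minimum $J_n^*$ over $\mathcal T_n$ decreases to the infimum of (2).*

Theorem 4.1 applies to $\mathcal T_n$. So for large $n$ and small $\eta$, the algorithm on $\mathcal T_n$ solves (2) to any prescribed accuracy.

## 5 Examples

Neither example is needed for the proof of Theorem 4.1.

### 5.1 A vortex in a hexagon

We show that an optimal path can be forced to cross the same boundary many times. To our recollection, a spiral of this kind appears for general convex distance functions in Cheng et al (2008).

Divide a regular hexagon with center $0$ and inradius $1$ into six triangles $R_j$ with apex $0$. Let $\nu_j$ be the outward unit normal of side $j$, and $e_j$ its counterclockwise unit tangent. Take $V=1$, $L=1$ and $u_j=\frac{\sqrt3}{2}e_j$, so that (1) holds. Put $\rho(x)=\max_j\nu_j\cdot x$. The points of $R_j$ are $\rho\nu_j+ye_j$ with $0\le\rho\le1$ and $|y|\le\rho/\sqrt3$.

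Along a trajectory, $\rho(x)-\nu_j\cdot x$ is nonnegative and vanishes whenever the label is $j$. Its derivative is zero at almost every such time, so

$$\dot\rho=\nu_j\cdot v\ge-1,$$

with equality only for $v=-\nu_j$. Under this control, a leg in $R_j$ from level $\rho_0$ to level $\rho_1$ changes $y$ by $\frac{\sqrt3}{2}(\rho_0-\rho_1)$. This change is at most $(\rho_0+\rho_1)/\sqrt3$. Hence $\rho_1\ge\rho_0/5$, with equality when the leg runs from one spoke to the next.

Start at a vertex $x_0$, use this control through $k$ successive triangles, and call the end point $x_f$. The travel time is $1-5^{-k}=\rho(x_0)-\rho(x_f)$, which is optimal. Every optimal trajectory must then have $\dot\rho=-1$ a.e., so any route it follows has at least $k$ legs.

The depth of the tree of ZHZZ is bounded by the number of boundaries, independently of $k$. For large $k$, its minimum $J^*$ therefore strictly exceeds the minimum of (2). If $x_f=0$, the infinite spiral is optimal and no finite route is.

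### 5.2 Nonlinear dynamics

Theorem 3.1 of ZHZZ is stated for every invertible $f$. Take $d=2$, $u=0$, $V=1$, $L=1+\|v\|^2$ and the diffeomorphism

$$f(v_1,v_2)=(v_1,\ v_2+2v_1^2).$$

A constant control from $(0,0)$ to $(0,1)$ has $v_1=0$ and $v_2>0$, and it costs $(1+v_2^2)/v_2\ge2$. Using $v=(1,0)$ and then $v=(-1,0)$, each for time $1/4$, reaches the same point at cost $1$. So no constant control is optimal. This is the familiar gain from tacking (Dolinskaya and Smith 2013).

**Remark 5.1.** For any continuous $f$, every control can be replaced, at no greater cost, by one with at most $d$ constant pieces. Indeed, the mean of $(f(u+v(t)),L(v(t)))$ lies in the convex hull of the compact set $\{(f(u+w),L(w)):w\in B\}$. So finitely many controls $w_j$, used for times $t_j\ge0$, reproduce the displacement and the cost. Now minimize $\sum t_jL(w_j)$ over $t_j\ge0$ subject to the $d$ equations $\sum t_jf(u+w_j)=x_f-x_0$. This linear program is feasible and bounded below. It has a basic optimal solution, in which at most $d$ of the $t_j$ are nonzero.

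## 6 Conclusion

The junction cost is convex on each route, so one descent solves the continuous problem, and branch and bound never discards an optimal route. This proves completeness on the decision tree without using the noise. To approach the optimum of the original control problem in general, the tree must also allow repeated boundaries.

## Appendix

We first deduce the main theorem from the two lemmas, and then prove the supporting statements.

**Proof of Theorem 4.1.** Choose a route $\mathcal C$ with $m_{\mathcal C}=J^*$. Leg costs are nonnegative, so the lower bounds along any initial part of $\mathcal C$ sum to at most $J^*$. The best cost found so far is always at least $J^*$. Hence $\mathcal C$ is never abandoned, and the finite search reaches it.

The first round on $\mathcal C$ returns a point of cost at most $J^*+K\eta$. For $\eta=0$, this follows from Lemma 4.3 and the continuity of $J$. For $\eta>0$, the descent stops by Lemma 4.3, and Lemma 4.2 gives the bound. The final output is no worse.

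Finally, the complement in $\Lambda$ of the interior of $U$ is compact and disjoint from $Q$. So $J\ge J^*+\delta$ there for some $\delta>0$, and $\lambda^{opt}\in U$ whenever $K\eta<\delta$. ∎

**Proof of Lemma 4.2.** We may assume $J(\lambda)>m_{\mathcal C}$. Let $x=\phi_{\mathcal C}(\lambda)$, let $x^*$ minimize $G_{\mathcal C}$, and put

$$\lambda_r=\phi_{\mathcal C}^{-1}\big((1-r)x+rx^*\big),\qquad 0<r\le1.$$

Then $0<\|\lambda-\lambda_r\|\le rK$. Convexity of $G_{\mathcal C}$ gives $J(\lambda)-J(\lambda_r)\ge r\,(J(\lambda)-m_{\mathcal C})$. Divide by $\|\lambda-\lambda_r\|$ and let $r\to0$. ∎

**Proof of Lemma 4.3.** It suffices to show that $J$ converges and $\liminf s=0$, since Lemma 4.2 then identifies the limit as $m_{\mathcal C}$.

(a) The function $J$ is nonincreasing and nonnegative, and $\int_0^\infty s^2\,d\theta\le J(\lambda(0))$.

(b) The values $J(\lambda^k)$ converge by continuity, and $s(\lambda^k)\le\|\nabla J(\lambda^k)\|=\|\lambda^{k+1}-\lambda^k\|/h\to0$.

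(c) Put $\delta_k=\|\lambda^{k+1}-\lambda^k\|$. Comparison with $\mu=\lambda^k$ gives $J(\lambda^{k+1})+\delta_k^2/(2h)\le J(\lambda^k)$, so $J$ converges and $\delta_k\to0$. Comparison with a point $\mu$ at distance $r$ from $\lambda^{k+1}$ gives

$$J(\lambda^{k+1})-J(\mu)\le\frac{(\delta_k+r)^2-\delta_k^2}{2h}.$$

Hence $s(\lambda^{k+1})\le\delta_k/h\to0$. ∎

**Proof of Proposition 3.1.** Clearly $g_\alpha\ge0$ and $g_\alpha(0)=0$. For $a\ne0$, the choice $t=\|a\|/(V-\|u_\alpha\|)$, $v=a/t-u_\alpha$ is admissible. This gives the bound with $M=\max_BL/(V-\max_\alpha\|u_\alpha\|)$.

Scaling $t$ shows positive homogeneity. Performing two motions in succession and averaging the control by Theorem 3.1 shows $g_\alpha(a+b)\le g_\alpha(a)+g_\alpha(b)$. Thus $g_\alpha$ is convex and $M$-Lipschitz.

If admissible pairs in (3) have $t_k\to\infty$, then $v_k\to-u_\alpha$ and $t_kL(v_k)\to\infty$. So minimizing sequences are bounded, and the infimum is attained. ∎

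**Proof of Theorem 3.1.** The mean $\bar v$ lies in $B$. Since $f$ is affine and $L$ is convex,

$$Tf(u+\bar v)=\int_0^Tf(u+v)\,dt,\qquad TL(\bar v)\le\int_0^TL(v)\,dt.$$

This proves the first assertion.

Suppose $v$ is not a.e. constant. If $L$ is strictly convex, the inequality is strict, so $v$ is not optimal. If $L=1$, strict convexity of $\|\cdot\|^2$ gives $\|\bar v\|<V$. For $\kappa>1$ close to $1$, the solution $w$ of $f(u+w)=\kappa f(u+\bar v)$ then lies in $B$. It reaches the target in time $T/\kappa<T$, so again $v$ is not optimal. ∎

This completes the proof of the main theorem. The remaining proof concerns only the enlarged tree.

**Proof of Proposition 4.1.** Let $W(y)\in[0,\infty]$ be the infimum of the sums (6) over all finite chains from $x_0$ to $y$ with $x_{i-1},x_i\in R_{c_i}$. Then $W(x_0)=0$ and $J_n^*\downarrow W(x_f)$. Each $J_n^*$ is the cost of a trajectory, so it remains to show that every trajectory costs at least $W(x_f)$.

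Adding a leg to a chain gives

$$W(z)\le W(y)+g_\alpha(z-y)\le W(y)+M\|z-y\|\qquad(y,z\in R_\alpha). \tag{7}$$

The cells are closed and finite in number, so every point of $\Omega$ near $y$ shares a cell with $y$. Given a trajectory, put $w(t)=W(x(t))$. By (7), the set where $w$ is finite is open and closed, so it is all of $[0,T]$. Since $\|\dot x\|\le2V$, we also have $|w(t')-w(t)|\le2VM|t'-t|$ for $t'$ near any given $t$. Hence $w$ is Lipschitz.

A subset of $\mathbb R$ has only countably many points that are isolated from the right. So for almost every $t$, both $w$ and $x$ are differentiable at $t$, and there are times $t_k\downarrow t$ with the same label $\alpha$ as $t$. Apply (7) to $x(t)$ and $x(t_k)$, divide by $t_k-t$, and pass to the limit. This gives

$$\dot w(t)\le g_\alpha(u_\alpha+v(t))\le L(v(t)).$$

Integrating yields $W(x_f)\le\int_0^TL(v)\,dt$. ∎
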